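# Dimension limits for partially linear additive models with sparse dummies of independent, balanced factors

Claude

*Autonomous unpublished manuscript*

**Summary**

We study partially linear additive models whose parametric part consists of the $p$ dummy variables of a fixed number $r$ of factors. The factors are independent and uniform on their levels, and a fixed number of continuous predictors have a conditional density between $1/2$ and $2$. The level effects are sparse in the sense that the average of their $\nu$th absolute powers is bounded. For $0<\nu<1/r$, we show that the minimax squared $L_2$ risk for additive components of Sobolev order $m$ is of order $\min\{1,N^{-2m/(2m+1)}\}$, where $N=n\min(1,n/p)^{\lceil r/2\rceil}$. For every $0<\nu<1$, uniformly consistent estimation is possible if and only if $p=o(n^{1+1/J})$, where $J$ counts the odd integers $d\le r$ with $d\nu<1$. If instead at most a small fixed fraction of the effects is nonzero, the first rate holds up to a factor $\log n$.

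KEY WORDS: Additive models; Categorical predictors; Characteristic functions; Crossed factors; Minimax lower bounds; Sparsity.

Short Title: Dimension limits for dummy variables

## 1 Introduction

Categorical predictors with many levels are a common source of high dimension in regression. Du, Cheng and Liang (2012) proposed to give each continuous predictor a smooth additive effect and to place the dummies of the categorical predictors in a sparse linear part of diverging dimension $p$. For $p=o(n^{1/2})$, their Proposition 2.1 bounds the error of the partial smoothing spline estimate of each function by $O_P(\sqrt{p/n}\vee n^{-m/(2m+1)}p^2)$. This gives consistency when $p=o(n^{m/(4m+2)})$. We ask how far this range can be extended, by any method, when the linear predictors are dummies.

Later work allows much larger dimensions. Müller and van de Geer (2015) and Yu et al. (2019) treated $p>n$ with $s$ nonzero coefficients. Their risk bounds contain the term $s\log p/n$ and are uninformative once $s>n$. Cattaneo et al. (2018) studied inference when the number of unrestricted covariates is a fraction of $n$. Jochmans and Weidner (2019) and Verdier (2020) considered two crossed sets of fixed effects. The closest result that we know is due to Zeng et al. (2024). With a single categorical covariate having $p$ levels, they estimated a homogeneous treatment effect with squared error of order $1/n+p/n^2$. To our knowledge, the corresponding rates and thresholds for several crossed factors with unbounded effects were not known.

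We consider $r$ independent uniform factors, and continuous predictors that may depend on them through an unknown density between $1/2$ and $2$. The numbers of factors and functions are fixed, and the average of $|\beta|^\nu$ over the levels is bounded. We obtain the following results.

(i) For $0<\nu<1/r$, the minimax rate is the usual nonparametric rate with $n$ replaced by $n\min(1,n/p)^{\lceil r/2\rceil}$. Thus a second factor leaves the rate unchanged, a third changes it, and a fourth again leaves it unchanged.

(ii) For every $0<\nu<1$, we find the exact threshold for consistency. It is one of $n^2,n^{3/2},n^{4/3},\ldots$, and it can change only where $1/\nu$ is an odd integer.

(iii) If at most a small fixed fraction of the effects is nonzero, the rate in (i) holds up to a factor $\log n$.

Several ingredients have precedents. Using characteristic functions of measurements that share an effect goes back to Kotlarski (1967). Bias correction by U-statistics, and lower bounds that perturb the design and the regression together, follow Robins et al. (2008, 2009). Cai and Jin (2010) proved lower bounds for sparse mixtures by matching Fourier transforms on an interval. Our main construction is a signed relative of the observation of Simons (1977) that the mean of a sum of three variables need not be determined by their marginals. It combines the doubling argument of Hyers (1941) with the majority induction of Baker and Pixley (1975).

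Section 2 describes the estimator and its risk. Section 3 gives the lower bound and the minimax results. Section 4 illustrates them with three factors, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Method

We observe $n\ge2$ independent copies of $(X,T,Y)$, where $X\in\{1,\ldots,L\}^r$, $T\in[0,1]^q$, and
$$
Y=\sum_{a=1}^r\beta_a(X_a)+f(T)+\epsilon,\qquad f(t)=\sum_{k=1}^qf_k(t_k). \tag{2.1}
$$
The first sum is a linear function of $p=rL$ dummies. Conditions (A1)–(A4) in the Appendix are assumed throughout. They require an independent error with bounded first moment, independent uniform factors, a conditional density of $T$ in $[1/2,2]$, and centered components in a Sobolev ball of order $m$. The positive integers $r,q,m$ are fixed, while $L$ is arbitrary.

For $0\le\nu<1$ and $\rho>0$, the sparsity constraint is
$$
\frac1L\sum_{x=1}^L|\beta_a(x)|^\nu\le\rho,\qquad a=1,\ldots,r. \tag{2.2}
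$$
For $\nu=0$ this means that at most a fraction $\rho$ of each factor's effects is nonzero. Write $\|\cdot\|$ for the Lebesgue $L_2$ norm, so that $\|f\|^2=\sum_k\|f_k\|^2$. The minimax risk is
$$
\mathcal R_\nu(\rho)=\inf_{\widehat f}\sup E\|\widehat f-f\|^2,
$$
where the supremum runs over all models satisfying (A1)–(A4) and (2.2). Put
$$
\gamma=\frac{2m}{2m+1},\qquad N_j=n\min(1,n/L)^j,\qquad \psi_j=\min(1,N_j^{-\gamma}).
$$
Up to constants, $N_j$ is the expected number of observations for which at least $j$ levels recur elsewhere in the sample.

### 2.1 The Limit of Partial Smoothing Splines

The initial estimate of Du et al. (2012) minimizes the residual sum of squares plus a roughness penalty, with $\beta$ unrestricted. With two or more factors, it cannot work once $p$ is a large multiple of $n$.

**PROPOSITION 2.1.** *Assume (A1)–(A4), $r\ge2$ and $L\ge2n$. With probability at least $5/6$, the matrix of dummies has rank $n$, and then $\widetilde f=0$ is a partial smoothing spline solution whatever the responses are. If (2.2) is dropped, the minimax risk is bounded away from zero.*

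### 2.2 Estimation from Level Averages

Fix a frequency $\omega>0$ and a candidate function $g$. With $\mathrm i^2=-1$, define
$$
Z=\exp[\mathrm i\omega\{Y-g(T)\}],\qquad \zeta_a(x)=E(Z\mid X_a=x).
$$
For $S\subset\{1,\ldots,r\}$, let
$$
V_S^+=Z\prod_{a\notin S}\overline{\zeta_a(X_a)},\qquad V_S^-=\prod_{a\in S}\zeta_a(X_a). \tag{2.3}
$$
When $g=f$, both have conditional mean proportional to $\exp\{\mathrm i\omega\sum_{a\in S}\beta_a(X_a)\}$. The first obtains it by cancelling the factors outside $S$, and the second by assembling those inside $S$. Their comparison gives an estimating equation. For $|S|=\lceil r/2\rceil$, neither expression uses more than $\lceil r/2\rceil$ level averages.

More generally, fix $0\le j\le\lceil r/2\rceil$. Choose real weights $w_S^+$, supported on $|S|\ge r-j$, and $w_S^-$, supported on $|S|\le j$, such that
$$
\sum_Sw_S^+=1,\qquad \sum_{S\supset A}(w_S^++w_S^-)=0\quad\text{whenever }|A|\le2j. \tag{2.4}
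$$
If $2j\ge r$, put $w_S^+=1$ and $w_S^-=-1$ on a single set of size $j$. The other case is treated in Section A.3.

Let $\mathcal V$ be the space of additive functions whose components integrate to zero and are polynomials of degree less than $m$ on each of $K$ equal intervals. Take $K=\lceil(\omega^2N_j)^{1/(2m+1)}\rceil$, and let $\{\phi_l\}$ be an orthonormal basis of $\mathcal V$. Let $\Pi$ be the $L_2$ projection onto the convex set $\mathcal G=\{g\in\mathcal V:\|g\|_\infty\le qm\}$. The estimator is computed as follows.

**Step 1.** Put $c_1=(1-0.9^{1/r})/(r+1)$ and $n_s=\lfloor c_1n\,0.9^{s/r}\rfloor$. For each $s\ge0$ with $n_s\ge1$, reserve a separate batch of $r+1$ groups of size $n_s$, numbered $0,\ldots,r$. Start from $g=0$.

**Step 2.** Take the unused batch with the largest $s$. Using the current $g$, compute
$$
\widehat\zeta_a(x)=\frac L{n_s}\sum_{i\in\text{group }a}Z_iI(X_{ia}=x).
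$$
Let $\widehat U_S^\pm(u)$ be the average of $u(T)V_S^\pm$ over group $0$, with $\widehat\zeta_a$ in place of $\zeta_a$.

**Step 3.** Let $[z]$ denote the point nearest to $z$ in the complex disc with center $1$ and radius $1/2$. Compute
$$
\widehat M(g)=\frac1\omega\sum_l\phi_l\,\mathrm{Im}\sum_{S,\pm}w_S^\pm\frac{\widehat U_S^\pm(\phi_l)}{[\widehat U_S^\pm(1)]}, \tag{2.5}
$$
and replace $g$ by $\Pi\{g+\widehat M(g)/2\}$.

**Step 4.** Repeat Steps 2 and 3 until the batches are used up. The final $g$ is $\widehat f$.

The risk bound involves the effects only through
$$
b(\omega)=\sum_{a=1}^rE\min\{1,\omega|\beta_a(X_a)|\}.
$$

**PROPOSITION 2.2.** *Assume (A1)–(A4). There are constants $c_0,C>0$, depending only on $r,q,m$, such that if $\omega\le c_0$ and $b(\omega)\le c_0$, then*
$$
E\|\widehat f-f\|^2\le C\left\{(\omega^2N_j)^{-\gamma}+\omega^{-2}b(\omega)^{4j+2}I(2j<r)\right\}. \tag{2.6}
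$$

## 3 Lower Bounds and Minimax Rates

The next result uses $2j+1$ factors to make the observations with at most $j$ recurring levels uninformative.

**PROPOSITION 3.1.** *Assume (A1)–(A4), and let $j\ge0$ satisfy $2j+1\le r$. If $0<\nu<1/(2j+1)$, then*
$$
\mathcal R_\nu(\rho)\ge c\,\psi_{j+1}, \tag{3.1}
$$
*where $c>0$ depends only on $r,m,\nu,\rho$. If $0<\rho\le1$, then*
$$
\mathcal R_0(\rho)\ge c\,\rho^{4j+2}\psi_{j+1}/\log n, \tag{3.2}
$$
*where $c>0$ depends only on $r,m$. Both bounds remain valid when the error is known to be standard normal and $T_1,\ldots,T_q$ are known to be mutually independent.*

Propositions 2.2 and 3.1 give our main result.

**THEOREM 3.2.** *Assume (A1)–(A4), with $r,q,m$ fixed.*

*(i) Fix $0<\nu<1$ and $\rho>0$. Let $J$ be the number of odd positive integers $d\le r$ with $d\nu<1$. Along any sequence $L=L_n$,*
$$
\mathcal R_\nu(\rho)\to0\quad\text{if and only if}\quad p=o(n^{1+1/J}).
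$$

*(ii) If in addition $J=\lceil r/2\rceil$, which holds whenever $0<\nu<1/r$, then uniformly in $n$ and $L$,*
$$
\mathcal R_\nu(\rho)\asymp\psi_{\lceil r/2\rceil}.
$$

*(iii) There are constants $\rho_0,c,C>0$, depending only on $r,q,m$, such that for $0<\rho\le\rho_0$ and every $j\ge0$ with $2j<r$,*
$$
\frac{c\,\rho^{4j+2}\psi_{j+1}}{\log n}\le\mathcal R_0(\rho)\le C\min\{\psi_j+\rho^{4j+2},\ \psi_{\lceil r/2\rceil}\}.
$$

For fixed $\rho\le\rho_0$, part (iii) with $j=\lceil r/2\rceil-1$ shows that the risk under exact sparsity is $\psi_{\lceil r/2\rceil}$ up to a factor of order $\log n$. Part (iii) also allows $\rho\to0$. If $2j<r$, $L\ge n^{1+1/(j+1)}$ and $\rho^{4j+2}\ge\psi_j$, the risk is $\rho^{4j+2}$ up to the same factor.

## 4 Example: Three Factors

Take $r=3$, $m=2$ and $0<\nu<1/3$. The minimax risk has order $n^{-4/5}$ for $p\le n$ and $(n^3/p^2)^{-4/5}$ for $n\le p\le n^{3/2}$. For larger $p$ it is bounded away from zero. In the range $n^{3/2}\ll p\ll n^2$, the number of pairs of observations sharing a level diverges. Such pairs suffice for consistency with two factors, but they do not with three.

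The reason is the following identity. By a *signed law* we mean a finite signed measure of total mass one. Let $\delta_x$ be a point mass, and put $F_s=\delta_{2^s}-\delta_0$. Give $(\xi_1,\xi_2)$ the signed law
$$
\delta_0\otimes\delta_0-\sum_{s\ge0}2^{-s-1}F_s\otimes F_s, \tag{4.1}
$$
and set $\xi_3=1-\xi_1-\xi_2$. Both $\xi_1$ and $\xi_2$ have law $\delta_0$. Since $F_s*F_s=F_{s+1}-2F_s$, the law of $\xi_1+\xi_2$ is
$$
\delta_0-\sum_{s\ge0}(2^{-s-1}F_{s+1}-2^{-s}F_s)=\delta_1 .
$$
Hence each of the three coordinates has law $\delta_0$, although they sum to one.

A perturbation of this form moves the sum of three effects without moving any one of them. It places mass of order $2^{-s}$ at distance $2^s$. Three independent effects, each with mass $2^{-s/3}$ at that distance, can absorb it. This explains the boundary $\nu=1/3$. Table 1 lists the thresholds for more factors.

**Table 1.** Uniformly consistent estimation is possible exactly when $p$ is of smaller order than the entry.

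| Factors | $1/3\le\nu<1$ | $1/5\le\nu<1/3$ | $1/7\le\nu<1/5$ | $0<\nu<1/7$ |
|---|---|---|---|---|
| 1 or 2 | $n^2$ | $n^2$ | $n^2$ | $n^2$ |
| 3 or 4 | $n^2$ | $n^{3/2}$ | $n^{3/2}$ | $n^{3/2}$ |
| 5 or 6 | $n^2$ | $n^{3/2}$ | $n^{4/3}$ | $n^{4/3}$ |
| 7 or 8 | $n^2$ | $n^{3/2}$ | $n^{4/3}$ | $n^{5/4}$ |

## 5 Discussion

For independent balanced factors with sparse effects, the additive components can be estimated even when most levels are never observed. The admissible dimension depends on the number of factors, which the dimension $p$ alone does not reveal.

The lower bounds apply to any larger class of designs. The estimator, however, uses both the independence of the factors and their known level probabilities. When $J<\lceil r/2\rceil$, we have found the consistency threshold but not the exact rate. Under exact sparsity a logarithmic gap remains, and for $\rho\to0$ the two bounds need not match outside the ranges described after Theorem 3.2. The estimator is designed to attain the rates, and we have not studied its finite sample performance.

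## Appendix

We first state the conditions and a lemma, and then prove the results in order. The letters $c$ and $C$ denote positive constants that may change between occurrences. We write $\|\cdot\|_P$ for the $L_2$ norm of a random variable.

### A.1 Conditions and A Lemma

(A1) The error $\epsilon$ is independent of $(X,T)$, with $E\epsilon=0$ and $E|\epsilon|\le1$.

(A2) The factors $X_1,\ldots,X_r$ are independent and uniform on $\{1,\ldots,L\}$.

(A3) Given $X$, the vector $T$ has a density on $[0,1]^q$ with values in $[1/2,2]$.

(A4) Each $f_k$ lies in the Sobolev space of order $m$, with $\int f_k=0$, $\|f_k\|_\infty\le1$ and $\|f_k^{(m)}\|\le1$.

Condition (A3) implies, for all functions $u$ and $v$,
$$
E|u(T)v(X)|\le2E|v(X)|\int|u|. \tag{A.1}
$$
For signed laws, independence and transformations refer to product measures and their images.

**LEMMA A.1.** *Let $d=2j+1$. There is a signed law $G$ on $\{z\in\mathbb Z^d:\sum_az_a=1\}$ whose marginal on every set of at most $j$ coordinates is $\delta_0$, and*
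$$
\sum_z|G(z)|^{1/d}\|z\|_1^\nu<\infty\qquad\text{for all }0\le\nu<1/d. \tag{A.2}
$$

*Proof of Lemma A.1.* For every family $\mathcal F$ of $j$-element sets of coordinates, we construct a signed law on the hyperplane that satisfies (A.2) and has marginal $\delta_0$ on each member of $\mathcal F$. We use induction on $|\mathcal F|$.

If $|\mathcal F|\le2$, some coordinate belongs to no member, because $2j<d$. Take the point mass at the corresponding unit vector.

Otherwise choose distinct $A_1,A_2,A_3\in\mathcal F$. Let $z^{(l)}$ have the law constructed for $\mathcal F\setminus\{A_l\}$, and let $\xi=(\xi_1,\xi_2,\xi_3)$ be as in (4.1). Take these four vectors independent, and put
$$
z=\xi_1z^{(1)}+\xi_2z^{(2)}+\xi_3z^{(3)}.
$$
The coordinates of $z$ sum to one. For $A\in\mathcal F$, at least two of the subvectors $z_A^{(l)}$ have law $\delta_0$. By Fubini's theorem, $z_A$ has the law of $\xi_lz_A^{(l)}$ for the remaining index $l$. This is $\delta_0$, because $\xi_l$ has law $\delta_0$.

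The sum in (A.2) is finite for the law of $\xi$, being at most $C\sum_s2^{s(\nu-1/d)}$. Also $\|z\|_1\le\|\xi\|_1\prod_l\|z^{(l)}\|_1$, since each $\|z^{(l)}\|_1\ge1$. As $y\mapsto y^{1/d}$ is subadditive, the sum for $z$ is at most the product of four finite sums. □

### A.2 Proof of Proposition 2.1

Regard each observation as an edge joining its levels of the first two factors. The expected number of cycles in this bipartite multigraph is at most
$$
\sum_{k\ge1}\frac{(n/L)^{2k}}{2k}\le\frac16.
$$
If there is no cycle, successive removal of leaves shows that the rows of the dummy matrix $\mathbf X$ are linearly independent. The linear part then interpolates the responses, so the spline criterion attains the value zero with $\widetilde f=0$.

For the last claim, take normal errors, $T$ uniform and independent of $X$, and a fixed admissible $f\ne0$. Give $\beta$ the prior $N(0,v^2I)$. Under $\pm f$, the responses are conditionally normal with covariance $I+v^2\mathbf X\mathbf X'$. When $\mathbf X$ has rank $n$, the total variation distance between these two laws tends to zero as $v\to\infty$. The two-point bound therefore gives minimax risk at least $(5/12)\|f\|^2$. □

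### A.3 Proof of Proposition 2.2

*The weights.* Suppose $2j<r$, and let $\mathcal X=\{0,\ldots,j\}\cup\{r-j,\ldots,r\}$. No polynomial of degree at most $2j$ agrees with $I(x\ge r-j)$ on $\mathcal X$. Indeed, by Rolle's theorem its derivative would have $2j$ zeros, so it would be constant. Hence there are numbers $v_x$, $x\in\mathcal X$, that annihilate all these polynomials and satisfy $\sum_{x\ge r-j}v_x=1$. Set $w_S^\pm=v_{|S|}/\binom r{|S|}$ on the respective supports. The second sum in (2.4) equals $\sum_xv_x\binom x{|A|}/\binom r{|A|}=0$.

*The population update.* Fix $g\in\mathcal G$ and put $D=f-g$, so that $\|D\|_\infty\le2qm$. Write $b=b(\omega)$ and $\eta=\omega+b^{1/2}$. We can make $\eta$ as small as needed through the choice of $c_0$. Let $U_S^\pm(u)=E\{u(T)V_S^\pm\}$. Since $E|Z-1|\le C\eta$ and all factors in (2.3) have modulus at most one, we have $|U_S^\pm(1)-1|\le1/2$. Define $M(g)$ by (2.5) with $U$ in place of $\widehat U$.

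Put
$$
z_a=\frac{\exp\{\mathrm i\omega\beta_a(X_a)\}}{E\exp\{\mathrm i\omega\beta_a(X_a)\}},\qquad z_S=\prod_{a\in S}z_a,
$$
and let $z_{-a}$ be the product over all factors except $a$. By (A2),
$$
Ez_S=1,\qquad |z_S|\le2,\qquad E|z_a-1|\le Cb,\qquad\|z_S-1\|_P\le C\eta .
$$
Set $W=\exp\{\mathrm i\omega D(T)\}-1$ and $W_a=E(z_{-a}W\mid X_a)$. By (A1) and (A2), $\zeta_a(X_a)$ is a constant multiple of $z_a(1+W_a)$. Since $z_a\overline z_a$ is constant, $E(V_S^\pm\mid X,T)$ is a constant multiple of $z_S(1+W_S^\pm)$, where
$$
1+W_S^+=(1+W)\prod_{a\notin S}(1+\overline W_a),\qquad 1+W_S^-=\prod_{a\in S}(1+W_a).
$$
Consequently, for $u\in\mathcal V$,
$$
\frac{U_S^\pm(u)}{U_S^\pm(1)}=E(uz_S)+\frac{E(uz_SW_S^\pm)-E(uz_S)E(z_SW_S^\pm)}{1+E(z_SW_S^\pm)}. \tag{A.3}
$$

The variables $W$ and $W_a$ are bounded by $C\omega$ and have $L_2$ norm at most $C\omega\|D\|$. Moreover, $\|W-\mathrm i\omega D\|_P\le C\omega^2\|D\|$. Because $z_{-a}$ is independent of $X_a$, the conditional Cauchy–Schwarz inequality gives $\|W_a-E(W\mid X_a)\|_P\le C\eta\omega\|D\|$. Expanding the products yields
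$$
\|W_S^\pm-\mathrm i\omega D_S^\pm\|_P\le C\eta\omega\|D\|,
$$
where
$$
D_a=E\{D(T)\mid X_a\},\qquad D_S^+=D-\sum_{a\notin S}D_a,\qquad D_S^-=\sum_{a\in S}D_a.
$$
By (A.1), $\|u(z_S-1)\|_P\le C\eta\|u\|$. Thus (A.3) equals
$$
E(uz_S)+\mathrm i\omega\,\mathrm{Cov}(u,D_S^\pm)+O(\eta\omega\|u\|\|D\|). \tag{A.4}
$$

Now sum (A.4) with the weights. In the expansion $z_S=\sum_{A\subset S}\prod_{a\in A}(z_a-1)$, condition (2.4) removes all terms with $|A|\le2j$. By (A.1) and (A2), the first terms of (A.4) therefore contribute at most $Cb^{2j+1}\|u\|I(2j<r)$.

Also $\sum_{S,\pm}w_S^\pm D_S^\pm$ equals $D-\sum_aD_a$ if $j\ge1$, and equals $D$ if $j=0$. Let $Q$ be the projection in $L_2(P)$ onto the orthogonal complement of the dummies if $j\ge1$, and of the constants if $j=0$. By (A2), the weighted covariances sum to $E(Qu\cdot QD)$.

This bilinear form defines a self-adjoint operator $\Gamma$ on the additive functions with integral zero. Its spectrum lies in $[1/2,2]$, because (A3) gives
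$$
\|u\|^2/2\le E\,\mathrm{Var}\{u(T)\mid X\}\le\|Qu\|_P^2\le2\|u\|^2 .
$$
Let $P_K$ be the projection onto $\mathcal V$, and put $B=\omega^{-1}b^{2j+1}I(2j<r)$. We have shown that
$$
\|M(g)-P_K\Gamma D\|\le C\eta\|D\|+CB. \tag{A.5}
$$

*The sampling error.* Condition on the earlier batches, so that $g$ is fixed. The groups are independent, so $\widehat U_S^\pm(u)$ is unbiased. Each term with nonzero weight uses a set $A$ of at most $j$ level averages. Since $E|\widehat\zeta_a(x)|^2\le1+L/n_s$, its expected conditional variance given groups $1,\ldots,r$ is at most $2\|u\|^2(1+L/n_s)^j/n_s$.

Its conditional mean is a linear functional of $\bigotimes_{a\in A}\widehat\zeta_a$, or of the conjugate of this product. In $L_2$ of the uniform measure on the levels, the functional has norm at most $\sqrt2\|u\|$. Each $\widehat\zeta_a$ has a mean of norm at most one. Its covariance operator has norm at most $1/n_s$, since its pairing with a function $v$ is the average of $n_s$ independent copies of $v(X_a)Z$. By independence, the covariance operator of the tensor product has norm at most $(1+1/n_s)^j-1\le C/n_s$.

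Apply these bounds with $u=1$ and with the at most $qmK$ basis functions. The denominators in (2.5) have modulus at least $1/2$, projection onto the disc does not increase their error, and $|U_S^\pm(\phi_l)|\le\sqrt2$. As $j+1\le2r$, we obtain
$$
E\|\widehat M(g)-M(g)\|^2\le\frac{CK(1+L/n_s)^j}{\omega^2n_s}\le\frac{CK\,0.9^{-2s}}{\omega^2N_j}. \tag{A.6}
$$

*The iteration.* Piecewise polynomial approximation gives $\|f-P_Kf\|\le CK^{-m}$. Expansion in Legendre polynomials on each interval gives $\|P_Kf_k\|_\infty\le m$, so $P_Kf\in\mathcal G$. Furthermore,
$$
\|g+P_K\Gamma D/2-P_Kf\|=\|P_K(I-\Gamma/2)D\|\le3\|D\|/4 .
$$
Let $e$ and $e'$ be the root mean squared errors before and after batch $s$. For small $c_0$, (A.5), (A.6) and the nonexpansiveness of $\Pi$ give
$$
e'\le\tfrac78e+C\left[K^{-m}+B+0.9^{-s}\{K/(\omega^2N_j)\}^{1/2}\right].
$$
Batch $s$ is followed by $s$ further updates, and $7/8<0.9$, so the contributions are summable. If there are $s_0$ batches, the initial error is multiplied by $(7/8)^{s_0}\le0.9^{s_0/r}<1/(c_1n)$. The choice of $K$ proves (2.6) when $\omega^2N_j\ge1$. Otherwise (2.6) holds because $\widehat f$ and $f$ are bounded. □

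### A.4 Proof of Proposition 3.1

Put $d=2j+1$. Take standard normal errors. Set $f_2,\ldots,f_q$ and the effects of factors $a>d$ to zero, and let $T_2,\ldots,T_q$ be uniform and independent of each other and of everything else. We use two parameters:

- For $\nu>0$, let $\kappa=1/2$ and let $\Omega\ge1$ be a large constant.
- For $\nu=0$, let $\kappa=\rho/(8r)$ and $\Omega=C_0\sqrt{\log n}$, with $C_0$ large.

*Hiding the sign of a shift.* Fix a smooth, odd, $2\pi$-periodic function $\sigma$ with $|\sigma|\le2$ and $\sigma(v)=v$ on $[-1,1]$. For $|\theta|\Omega\le1/2$, expand
$$
-\mathrm i\tan\{\theta\Omega\sigma(v)\}=\sum_{u\in\mathbb Z}\ell_\theta(u)e^{\mathrm iuv}.
$$
The coefficients are real, odd in $\theta$, and sum to zero. Every derivative in $v$ of the left side is $O(|\theta|\Omega)$, so
$$
|\ell_\theta(u)|\le C|\theta|\Omega(1+|u|)^{-3d}. \tag{A.7}
$$
Define $\Lambda_\theta=\sum_u\ell_\theta(u)\delta_{u/\Omega}$ and $B_\theta=\delta_\theta*(\delta_0+\Lambda_\theta)$. For $|v|\le\Omega$, the Fourier transform of $B_\theta$ is
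$$
e^{\mathrm i\theta v}(1-\mathrm i\tan\theta v)=1/\cos\theta v, \tag{A.8}
$$
which is even in $\theta$.

*The prior on the effects.* With $G$ from Lemma A.1, let $\lambda$ be the probability law on $\mathbb Z$ proportional to
$$
\sum_{u,z}(1+|u|)^{-3}|G(z)|^{1/d}\sum_{a=1}^d\delta_{uz_a}.
$$
By (A.2), it is well defined and has a finite $\nu$th moment. For every $y\in\mathbb Z^d$,
$$
\sum_{uz=y}(1+|u|)^{-3d}|G(z)|\le\Big\{\sum_{uz=y}(1+|u|)^{-3}|G(z)|^{1/d}\Big\}^d\le C\prod_{a=1}^d\lambda(y_a). \tag{A.9}
$$
Let $\mu_1=(1-\kappa)\sum_{k\ge0}\kappa^k\lambda^{*k}$, so that $\lambda*\mu_1\le\mu_1/\kappa$. For $\nu=0$, put $\mu_0=\delta_0$. For $\nu>0$, let $\mu_0$ have density $(1-\cos x)/(\pi x^2)$, whose Fourier transform is $(1-|v|)_+$. Let $\mu$ be the image of $\mu_0*\mu_1$ under division by $\Omega$.

Draw all effects of the first $d$ factors independently from $\mu$. Their $\nu$th absolute moment is at most $C\Omega^{-\nu}$ when $\nu>0$. When $\nu=0$, each is nonzero with probability at most $\kappa$. In either case the left side of (2.2) has mean at most $\rho/(8r)$, once $\Omega$ is large. By Markov's inequality, (2.2) holds with prior probability at least $7/8$.

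*The conditional density.* Let $H^{(u)}$ be the convolution of $\mu^{\otimes d}$ with the image of $G$ under $z\mapsto uz/\Omega$. By (A.9) and $\lambda*\mu_1\le\mu_1/\kappa$,
$$
\sum_u(1+|u|)^{-3d}|H^{(u)}|\le C\kappa^{-d}\mu^{\otimes d}.
$$
Choose densities $h^{(u)}=dH^{(u)}/d\mu^{\otimes d}$ that satisfy the corresponding inequality everywhere, and set $h_\theta=\sum_u\ell_\theta(u)h^{(u)}$. This function is odd in $\theta$. By (A.7), for some $C_1\ge1$,
$$
\|h_\theta\|_\infty\le C_1|\theta|\Omega\kappa^{-d}. \tag{A.10}
$$
Let $A\subset\{1,\ldots,d\}$ with $|A|\le j$. The map $\alpha\mapsto(\alpha_A,\sum_{a\notin A}\alpha_a)$ is linear, so it commutes with convolution. By Lemma A.1, it sends $G$ to $\delta_0\otimes\delta_1$. It therefore sends $(1+h_\theta)\mu^{\otimes d}$ to
$$
\mu^{\otimes A}\otimes\{(\delta_0+\Lambda_\theta)*\mu^{*(d-|A|)}\}. \tag{A.11}
$$

Fix a smooth $\varphi\ne0$ supported in $(0,1)$, with $\varphi(1-t)=-\varphi(t)$, $\|\varphi\|_\infty\le1$ and $\|\varphi^{(m)}\|\le1$. For an integer $K$ and $\tau\in\{-1,1\}^K$, let
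$$
f_\tau(t)=K^{-m}\sum_{l=1}^K\tau_l\varphi(Kt-l+1).
$$
These functions satisfy (A4). Put $\eta=C_1K^{-m}\Omega\kappa^{-d}$ and suppose that $\eta\le1/2$. Under hypothesis $\tau$, let $f_1=f_\tau$ and give $T_1$ the conditional density
$$
t\mapsto1+h_{f_\tau(t)}(\alpha),\qquad\alpha=(\beta_1(X_1),\ldots,\beta_d(X_d)).
$$
It integrates to one because $\varphi$ is antisymmetric and $h_\theta$ is odd in $\theta$. By (A.10), condition (A3) holds.

*Neighboring hypotheses.* Let $\tau$ and $\tau'$ differ in one coordinate. Call a level of one of the first $d$ factors *shared* if it occurs in at least two observations. Condition on all factor values and on the effects of the shared levels. These variables have the same law under both hypotheses. Every remaining effect enters at most one observation, so the observations are conditionally independent.

Consider an observation whose set $A$ of factors with shared levels has $|A|\le j$. By (A.11), the pair $(T_1,Y-\sum_{a\in A}\alpha_a)$ is independent of $\alpha_A$, and $T_1$ is uniform. Given $T_1=t$, the second coordinate has law
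$$
B_\theta*\mu^{*(d-|A|)}*N(0,1),\qquad\theta=f_\tau(t). \tag{A.12}
$$
If $\nu>0$, the Fourier transform of $\mu$ vanishes outside $[-\Omega,\Omega]$. By (A.8), the law (A.12) is then even in $\theta$. Thus the observation has exactly the same law under $\tau$ and $\tau'$.

If $\nu=0$, let $\Delta$ be the density of $(B_\theta-B_{-\theta})*N(0,1)$. Its Fourier transform vanishes on $[-\Omega,\Omega]$. The transform and its derivative are bounded by $C(1+|v|)e^{-v^2/2}$. The Cauchy–Schwarz inequality and Plancherel's identity give
$$
\int|\Delta|\le C\Big\{\int(1+x^2)\Delta(x)^2dx\Big\}^{1/2}\le Ce^{-\Omega^2/4}\le\frac1{4n}.
$$
In both cases, these observations together contribute at most $1/4$ to the total variation distance.

By (A2), the expected number of observations with more than $j$ shared levels is at most $\binom d{j+1}N_{j+1}$. For such an observation, reveal all of $\alpha$, which can only increase the Kullback–Leibler divergence. The two models differ only on an interval of length $1/K$. There the densities of $T_1$ differ by at most $2\eta$, and so do the normal means. The divergence is therefore at most $C\eta^2/K$. By Pinsker's and Jensen's inequalities, the total variation distance between the two mixture laws of the sample is at most
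$$
1/4+C(N_{j+1}\eta^2/K)^{1/2}. \tag{A.13}
$$

*Conclusion.* Write $\Xi=\Omega^2\kappa^{-2d}\ge1$, and take
$$
K=\left\lceil C_2\max\{\Xi^{1/(2m)},(\Xi N_{j+1})^{1/(2m+1)}\}\right\rceil
$$
with $C_2$ large. Then $\eta\le1/2$, and (A.13) is at most $1/2$.

We finish with Assouad's argument (Tsybakov, 2009). Draw $\tau$ uniformly. For any estimator, let $\widehat\tau_l$ be the sign of its inner product with the $l$th bump. By orthogonality of the bumps,
$$
\|\widehat f-f_\tau\|^2\ge\|\varphi\|^2K^{-2m-1}\sum_lI(\widehat\tau_l\ne\tau_l).
$$
By (A.13), each sign is wrong with probability at least $1/4$. Hence, with probability at least $1/8$, it is wrong and (2.2) holds. It follows that
$$
\mathcal R_\nu(\rho)\ge\|\varphi\|^2K^{-2m}/8\ge c\,\Xi^{-1}\psi_{j+1}.
$$
For $\nu>0$, $\Xi$ is constant. For $\nu=0$, it is a constant multiple of $\rho^{-(4j+2)}\log n$. This proves (3.1) and (3.2). □

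### A.5 Proof of Theorem 3.2

Constraint (2.2) gives $b(\omega)\le r\rho\omega^\nu$, and the risk of $\widehat f$ is always bounded. For (iii), take $\rho_0=\min(1,c_0/r)$ and $\omega=c_0$, and apply Propositions 2.2 and 3.1.

Now let $\nu>0$. Fix $\omega_0\le\min(1,c_0)$ with $r\rho\omega_0^\nu\le c_0$. Since $2J-1\le r$ and $(2J-1)\nu<1$, (3.1) gives $\mathcal R_\nu(\rho)\ge c\psi_J$. If $J=\lceil r/2\rceil$, Proposition 2.2 with $j=J$ and $\omega=\omega_0$ gives the matching upper bound. This proves (ii).

As $n\to\infty$, we have $N_J\to\infty$ if and only if $p=o(n^{1+1/J})$. It remains to prove consistency when $N_J\to\infty$ and $2J<r$. In that case $(2J+1)\nu\ge1$, so for $\omega\le\omega_0$,
$$
\omega^{-2}b(\omega)^{4J+2}\le\{\omega^{-\nu}b(\omega)\}^{4J+2}\le C\omega^{-\nu}b(\omega).
$$
Put $\omega_l=2^{-l}\omega_0$. Because $0<\nu<1$, summing two geometric series gives $\sum_{l\ge0}\omega_l^{-\nu}\min(1,\omega_l|y|)\le C|y|^\nu$ for every $y$. Hence $\sum_l\omega_l^{-\nu}b(\omega_l)\le C$ under (2.2).

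Average the estimators with $j=J$ and frequencies $\omega_l$, $0\le l<H$, where $H=\lceil(\log_2N_J)/4\rceil$. By convexity and (2.6), the risk of this average is at most $C(N_J^{-\gamma/2}+H^{-1})$, which tends to zero. This proves (i). □
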